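# Optimal Regret for Data-Driven Multilocation Inventory Systems with Gaussian Demand

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a multiperiod inventory system with $n$ locations, perishable products and transshipment over an arbitrary network. Demand is fully observed and i.i.d. multivariate normal, with unknown mean and covariance. Orders are unconstrained, and opposite costs (overage and underage, or the two directions of a lane) differ by at most a fixed factor. We prove that after $t\ge K_0n\log^3(2n)$ observations, where $K_0$ is a universal constant, plugging in the sample mean and covariance costs only a fraction $O(\sqrt n/t)$ more than the clairvoyant optimum. The bound is uniform over networks and demand parameters, and it needs neither strong convexity nor a unique optimal order. We also construct networks on which no rule has a better rate, even if only the correlations are unknown. With a warm-up phase, the cumulative relative regret over $T$ periods is $O(\sqrt n(\log T+\log^2 n))$, against a worst-case lower bound of $\Omega(\sqrt n\log T)$ for $T\ge n^2$.

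**Keywords:** transshipment network; data-driven algorithm; covariance estimation; minimax regret

## 1. Introduction

Transshipment lets a firm cover a shortage at one location with surplus from another. Its value depends on how the demands move together, and so does the best placement of stock. The multivariate normal distribution is the classical model of this dependence. With $n$ locations it has about $n^2/2$ parameters, which the firm must estimate while it operates.

Zhong, Yuan and He [1] studied this learning problem for two locations. Their algorithm estimates the parameters and orders as if the estimates were correct. They obtained $O(\log T)$ regret when the optimal order is Lipschitz in the parameters, supported that assumption numerically for normal demand, and proposed larger networks as a research direction. Their constant depends on curvature, sensitivity and Fisher information. It therefore does not tell us whether learning remains affordable as the network grows, or whether a more elaborate policy would do better.

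This paper answers both questions for fully observed normal demand, unconstrained orders and bounded cost asymmetry (Assumptions 1 and 2). Losses are measured relative to the clairvoyant cost of one period.

Our results are as follows.

- On every network, the plug-in order based on $t\ge K_0n\log^3(2n)$ observations has relative excess cost $O(\sqrt n/t)$ (Theorem 1). No sensitivity or curvature assumption is made, and the covariance matrix may be singular.
- A warm-up phase gives cumulative relative regret $O(\sqrt n(\log T+\log^2n))$ (Theorem 2).
- On an explicit network with asymmetry factor 3, every rule has worst-case relative excess cost $\Omega(\sqrt n/(t+n\log^2n))$, even when all means and variances are known (Theorem 3).

Thus the minimax rate in the range of Theorem 1 is exactly $\sqrt n/t$, with no logarithmic gap, and the plug-in rule attains it.

The exponent is neither the one suggested by the $n^2/2$ parameters nor the one suggested by the $n$ decisions. To first order, $n$ decisions respond to only an $n$-dimensional part of the covariance error. Moreover, an error in the covariance between two directions can be charged to the direction with the smaller cost curvature. The most damaging $n$-dimensional error is then a $\sqrt n\times\sqrt n$ block, and the network of Theorem 3 realizes such a block.

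Section 2 reviews related work. Sections 3 and 4 give the model. Section 5 presents the algorithm and its analysis, Section 6 proves the lower bound, and Section 7 concludes.

## 2. Literature Review

Two streams of research are relevant.

### 2.1. Multilocation Inventory Systems with Transshipment

Ref. [2] quantified the benefit of pooling under correlated normal demand. Ref. [3] studied multilocation transshipment, and Ref. [4] introduced newsvendor networks. Ref. [5] examined flexible resources, including resources that serve pairs of demands; our lower bound uses this architecture. Ref. [6] treated demand with known mean and covariance, and Ref. [7] recently developed stocking rules on metric networks for a specified distribution. These works take the demand information as given. We determine the worst-case cost of acquiring it in the normal model.

### 2.2. Data-Driven Inventory Management

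For one location, Refs. [8,9] studied parametric estimation error, and Ref. [10] proved relative cost guarantees for sample average approximation. The closest inventory result is [1]. For inventory placement on a network, Ref. [11] bounded the sampling error by order $\sqrt{n\log n/t}$ per unit of stock, without a normality assumption.

In general stochastic optimization, Ref. [12] derived the limiting $1/t$ regret of estimate-then-optimize in fixed dimension under smoothness conditions. Ref. [13] gave finite-sample bounds under quadratic growth. Without curvature, Ref. [14] bounded the excess risk of empirical minimization in Euclidean geometry by $\tilde O(n/t+1/\sqrt t)$. In the Markowitz problem, where the decision multiplies the noise, estimating the covariance has a relative effect of order $n/t$ [15]. To our knowledge, neither side of the rate $\sqrt n/t$ was known for inventory networks.

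We borrow several techniques. The split of the empirical cost into a linear term and a nonnegative Bregman term follows [14]. Gaussian concentration for remainders of functions of a sample covariance matrix appears in [16]. The warm-up is the standard exponentiated gradient method [17], and the lower bound adapts the proof of the van Trees inequality [18].

## 3. Preliminaries

We write $a\lesssim b$ if $a\le Kb$ for a universal constant $K$, whose value may change between lines. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, matrix or tensor.

### 3.1. Multilocation Inventory System with Transshipment

There are $n\ge2$ locations and an outside node $0$. Location $i$ has overage cost $c_{i0}>0$ and underage cost $c_{0i}>0$. A lane between $i$ and $j$ has unit costs $c_{ij},c_{ji}>0$. Let $e_i$ be the unit vectors, with $e_0=0$. If the order minus the demand equals $x$, the cost after optimal transshipment is

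$$\varphi(x)=\min\Big\{\sum c_{ij}f_{ij}:\ \sum f_{ij}(e_i-e_j)=x,\ f\ge0\Big\}=\max_{\pi\in\Pi}\langle\pi,x\rangle, \tag{1}$$

where $\Pi=\{\pi:\pi_i-\pi_j\le c_{ij}\text{ on every arc}\}$ and $\pi_0=0$.

The system of [1] has $n=2$, $c_{i0}=c$, $c_{0i}=p-c$ and $c_{12}=c_{21}=\tau$. Its profit is $(p-c)(D^1+D^2)-\varphi(y-D)$.

### 3.2. Standard Gaussian Facts

Let $Z$ be a standard Gaussian vector, and write $E_\Gamma f=\mathbb E f(\Gamma^{1/2}Z)$. Let $\mathcal W=\{\Gamma:\frac12I\preceq\Gamma\preceq2I\}$. Let $A$ be an $n\times N$ standard Gaussian matrix and $S=AA^\top/N$. We use the following facts [19–21].

- **(G1)** If $h$ is $\lambda$-Lipschitz, then $\operatorname{Var}h(Z)\le\mathbb E|\nabla h(Z)|^2$ and $\mathbb Ee^{h(Z)}\le e^{\mathbb Eh(Z)+\lambda^2/2}$. A one-sided deviation of size $x$ from the mean or the median has probability at most $e^{-x^2/(2\lambda^2)}$.
- **(G2)** A polynomial $q(Z)$ of degree at most $2k$ satisfies $\|q\|_{L^p}\le p^k\|q\|_{L^2}$ for $p\ge2$.
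- **(G3)** If $N\ge Kn$, then $\mathbb P(S\notin\mathcal W)\le2e^{-N/K}$ and $\mathbb E\|S\|_{\rm op}\le K$.
- **(G4)** Let $Z,Z'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$. Then $\mathbb Ef(Z)g(Z')=\sum_j\varrho^j\langle f^{(j)},g^{(j)}\rangle_{L^2}$, where $f^{(j)}$ is the Hermite component of degree $j$.

We also use Kirszbraun's theorem: a Lipschitz map from a subset of a Euclidean space into another Euclidean space extends to the whole space with the same constant.

## 4. Problem Formulation

In period $t$ the planner chooses $y_t\in\mathbb R^n$, observes the demand $D_t$ and pays $\varphi(y_t-D_t)$. Leftover stock perishes. As in the optimization step of [1], orders are unconstrained.

**Assumption 1.** The demands are i.i.d. $N(\mu,\Sigma)$, where $\mu$ and $\Sigma\ne0$ are unknown.

**Assumption 2.** Every arc, including those at node $0$, satisfies $c_{ij}\le\kappa c_{ji}$.

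With symmetric lanes, Assumption 2 only bounds the critical fractiles away from 0 and 1. Costs on different lanes may be arbitrarily far apart.

Let $C(y)=\mathbb E\varphi(y-D)$. Let $y^*=\mu+z^*$ be a minimizer, and put $C^*=C(y^*)>0$. The relative regret is

$$R_T=\sum_{t=2}^T\frac{\mathbb E\,C(y_t)-C^*}{C^*}.$$

We omit the first period because $\mu$ is arbitrary and no data are available then.

**Example 1.** Suppose that $\Sigma$ is known, and let $\hat\mu_t$ be the mean of $t$ observations. By homogeneity, the order $\hat\mu_t+\sqrt{1+1/t}\,z^*$ has expected cost $\sqrt{1+1/t}\,C^*$. Any unavoidable dependence of the regret on $n$ is therefore due to the unknown covariance.

We next fix a scale for the analysis. Let $\|x\|$ be the value of (1) with costs $\bar c_{ij}=\max\{c_{ij},c_{ji}\}$. This is a norm. Its unit ball is the convex hull of the set $\mathcal K$ of at most $n(n+1)$ points $(e_i-e_j)/\bar c_{ij}$, one per arc, and

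$$\varphi(x)\le\|x\|\le\kappa\varphi(x). \tag{2}$$

Hence $\varphi$ is 1-Lipschitz in this norm, and $|\langle\pi,x\rangle|\le\|x\|$ for $\pi\in\Pi$.

Put $L=\Sigma^{1/2}$, $s=\mathbb E\|LZ\|$ and $\Lambda=\kappa s$. By symmetry of $Z$, we have $s\le\mathbb E\|z^*-LZ\|\le\kappa C^*$. Conditioning on $\langle v,Z\rangle$ and then applying (G1) gives the last two bounds in

$$\Lambda\le\kappa^2C^*,\qquad \|Lv\|\le2s|v|,\qquad \mathbb E\|LZ\|^2\le5s^2. \tag{3}$$

Finally, if $X$ is centered and $z$ minimizes $\mathbb E\varphi(z-X)$, then Jensen's inequality gives

$$\|z\|\le\kappa\,\mathbb E\varphi(z-X)\le\kappa\,\mathbb E\|X\|. \tag{4}$$

## 5. Data-Driven Inventory Control Algorithm

Let $t_0=\lceil K_0n\log^3(2n)\rceil$, where $K_0$ is a sufficiently large universal constant. Steps 2 and 3 below are the network version of the rule used in the Gaussian experiments of [1].

**DDNI: Data-Driven Network Inventory Algorithm**

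**Step 0. (Initialization.)** Set $T_0=\min\{T,t_0\}$ and $k=\lceil\sqrt{T_0}\rceil$. Order anything in period 1, and order $D_1$ in periods $2,\dots,2k$. Then compute

$$y^\circ=\frac1{2k}\sum_{j\le2k}D_j,\qquad B=\frac{2\kappa}k\sum_{j\le k}\|D_{2j}-D_{2j-1}\|.$$

**Step 1. (Warm-up.)** For $2k<t\le T_0$, order $y_t=y^\circ+B\sum_{a\in\mathcal K}w_t(a)\,a$. Here $w_t$ is the probability vector

$$w_t(a)\propto\exp\Big(-\sqrt{\log(\#\mathcal K)/T_0}\sum_{2k<j<t}\langle\pi_j,a\rangle\Big),$$

and $\pi_j$ is an optimal dual solution of (1) at $x=y_j-D_j$.

**Step 2. (Estimation.)** After $t\ge t_0$ periods, compute the sample mean $\hat\mu_t$ and the sample covariance $\hat\Sigma_t$ with divisor $t-1$.

**Step 3. (Order Quantity Optimization.)** Order $y_{t+1}=\hat\mu_t+\hat z$, where $\hat z$ is any minimizer of $\mathbb E_Z\varphi(z-\hat\Sigma_t^{1/2}Z)$, chosen as a measurable function of $\hat\Sigma_t$.

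### Performance Analysis

We need three lemmas, which are proved in Appendix A. The first expands an expectation in powers of the covariance error. Below, $L^2$ refers to the law of $Z$, and $\omega$ is uniform on the unit sphere of $\mathbb R^N$.

**Lemma 1.** *For $f\in L^2$ there are symmetric $k$-tensors $f_k$ on the space of symmetric matrices, linear in $f$, such that $\sum_{k\ge1}|f_k|^2\le\operatorname{Var}f(Z)$ and, for $|V|\le\frac12$,*

$$E_{I+V}f=E_If+\langle f_1,V\rangle+\mathsf R_Vf,\qquad \mathsf R_Vf:=\sum_{k\ge2}\langle f_k,V^{\otimes k}\rangle .$$

*Moreover, $\mathsf R'_Af:=\mathbb E_\omega f(A\omega)-E_If-\langle f_1,S-I\rangle$ satisfies $\mathbb E(\mathsf R'_Af)^2\le3\operatorname{Var}f(Z)/N^2$.*

The second shows that small nonnegative expectations remain small when the covariance changes.

**Lemma 2.** *Let $0\le g\le1$ and $0<\tau\le e^{-2}$. For $k=1,2$, the $k$-th derivative of $\Gamma\mapsto E_\Gamma g$ on $\mathcal W$, in any unit direction, has absolute value $\lesssim(E_\Gamma g+\tau)\log^k(1/\tau)$. In particular, $\log(E_\Gamma g+\tau)$ is $K\log(1/\tau)$-Lipschitz on $\mathcal W$.*

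The third bounds the remainder when the covariance error is low-dimensional.

**Lemma 3.** *Let $V$ be a $\beta$-Lipschitz function of $A$, with values in a space of symmetric matrices of dimension at most $n$. Suppose that $|V|\le\frac12$, $|\mathbb EV|\le\beta$ and $n\beta^2\le1$. Then $\mathbb E\langle U,V\rangle^2\le2\beta^2$ for every unit matrix $U$. For every subspace $\mathcal F\subset L^2$ of dimension at most $n$,*

$$\mathbb E\sup\{|\mathsf R_Vf|:f\in\mathcal F,\ \operatorname{Var}f(Z)\le1\}\lesssim\sqrt n\,\beta^2 .$$

We can now prove the main upper bound.

**Theorem 1.** *Under Assumptions 1 and 2, for every $t\ge t_0$, the order in Step 3 satisfies*

$$\mathbb E\,C(y_{t+1})-C^*\lesssim\kappa^2\,\frac{\sqrt n}{t}\,C^* .$$

**Proof.** Put $N=t-1$. By the choice of $K_0$, the ratio $N/(n\log^3N)$ exceeds any universal constant required below. By (3), it suffices to prove a bound of order $\Lambda\sqrt n/N$.

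Write $\hat\Sigma_t=LSL$, with $S=AA^\top/N$ independent of $\hat\mu_t$. Let $F(z)=\mathbb E\varphi(z-LZ)$. Since $\hat\mu_t-D_{t+1}\sim N(0,(1+1/t)\Sigma)$,

$$\mathbb E\,C(y_{t+1})\le\mathbb EF(\hat z)+\Lambda/t .$$

*Part 1: the mean of the empirical cost.* The vector $\hat z$ minimizes $\hat F(z)=\mathbb E_{\rho,\omega}\varphi(z-\rho LA\omega)$, where $N\rho^2$ is an independent $\chi^2_N$ variable. The mean of $\hat F$ is $\bar F(z)=\mathbb E\varphi(z-\rho LZ)$. We claim that

$$\sup_z|\bar F(z)-F(z)|\lesssim\Lambda\sqrt n/N. \tag{5}$$

Fix $z$. The function $a(\rho)=\mathbb E_Z\varphi(z-\rho LZ)$ is $s$-Lipschitz. Its derivative is $\rho^{-1}E_{\rho^2I}\,q$, where $q(x)=\langle\nabla_x\varphi(z-Lx),x\rangle$ satisfies $|q(x)|\le\|Lx\|$. Differentiating the Gaussian density gives

$$\frac{d}{d\rho}E_{\rho^2I}\,q=\rho^{-1}\,\mathbb E\big[q(\rho Z)(|Z|^2-n)\big].$$

By (3) and Cauchy–Schwarz, $|a''(\rho)|\lesssim s\sqrt n$ for $\rho\ge\frac12$. Using the Lipschitz bound for smaller $\rho$, we obtain

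$$|a(\rho)-a(1)-a'(1)(\rho-1)|\lesssim s\sqrt n(\rho-1)^2\qquad(\rho\ge0).$$

Since $2(1-\mathbb E\rho)=\mathbb E(\rho-1)^2\le2/N$, this proves (5).

Let $\bar z$ minimize $\bar F$. Put $r(u)=\bar F(\bar z+u)-\bar F(\bar z)$ and $\hat u=\hat z-\bar z$. By (5), it remains to bound $\mathbb Er(\hat u)$. By (4),

$$r(\hat u)\le\|\hat u\|\le\Lambda(1+\|S\|_{\rm op}^{1/2}).$$

Thus $\|\hat u\|\le3\Lambda$ when $S\in\mathcal W$. Also, by Cauchy–Schwarz, an event of probability $O(N^{-2})$ contributes $O(\Lambda/N)$ to $\mathbb Er(\hat u)$.

The subdifferential of an expected finite convex function is the set of expectations of measurable subgradients [22]. We may therefore choose $\pi(x)\in\partial\varphi(\bar z-Lx)$ with $\mathbb E\pi(\rho Z)=0$. Define

$$\ell_u(x)=\mathbb E_\rho\langle\pi(\rho x),u\rangle,\qquad b_u(x)=\varphi(\bar z+u-Lx)-\varphi(\bar z-Lx)-\langle\pi(x),u\rangle .$$

Then $|\ell_u|\le\|u\|$, $E_I\ell_u=0$, $0\le b_u\le2\|u\|$ and $\mathbb E[E_Sb_u]=r(u)$. The inequality $\hat F(\hat z)\le\hat F(\bar z)$ becomes

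$$E_Sb_{\hat u}\le-\mathbb E_\omega\ell_{\hat u}(A\omega). \tag{6}$$

*Part 2: the left side of (6).* On the set $\mathcal G=\{A:S\in\mathcal W\}$, the map $A\mapsto S$ is $3/\sqrt N$-Lipschitz. Fix $u$ with $\|u\|\le3\Lambda$, and put $Y=E_Sb_u/(6\Lambda)+1/N$. By Lemma 2, $\log Y$ is $\lambda$-Lipschitz on $\mathcal G$, with $\lambda=K\log N/\sqrt N\le1$.

Extend $\log Y$ to a $\lambda$-Lipschitz function $h$ of $A$. By (G1) and (G3),

$$e^{\mathbb Eh+1/2}\ge\mathbb Ee^h\ge\mathbb E[Y;\mathcal G]\ge r(u)/(6\Lambda).$$

Moreover, $h\ge\mathbb Eh-\frac12$ except with probability $e^{-1/(8\lambda^2)}$. When this inequality and $\mathcal G$ both hold, $Y\ge r(u)/(18\Lambda)$.

The ball $\|u\|\le3\Lambda$ has a $\Lambda/N$-net with at most $(7N)^n$ points, and $b_u$ is 2-Lipschitz in $u$. A union bound shows that, with probability at least $1-N^{-2}$, the event $\mathcal G$ holds and

$$r(u)\le3E_Sb_u+K\Lambda/N\quad\text{for all }\|u\|\le3\Lambda .$$

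Apply this to $\hat u$, use (6), double the inequality and subtract $r(\hat u)$. The result is

$$r(\hat u)\le-6\,\mathbb E_\omega\ell_{\hat u}(A\omega)-r(\hat u)+K\Lambda/N. \tag{7}$$

*Part 3: projecting the covariance error.* The space $\mathcal F=\{\ell_u:u\in\mathbb R^n\}$ has dimension at most $n$. Let $P$ be the orthogonal projection onto $\{f_1:f\in\mathcal F\}$, and put $V_0=-6P(S-I)$. Then $\mathbb EV_0=0$ and $\mathbb E|V_0|^2\le72n/N$. On $\mathcal G$, the map $V_0$ is $\beta$-Lipschitz with $\beta=18/\sqrt N$.

Extend $V_0$ from $\mathcal G$ to a $\beta$-Lipschitz map into the range of $P$. Project the extension onto the ball of radius $1/\log N$, and call the result $V$. The norm of the extension has median $O(\sqrt{n/N})$, so (G1) and (G3) give $\mathbb P(V\ne V_0)\le N^{-2}$. Cauchy–Schwarz then gives $|\mathbb EV|\le1/N$. Hence Lemma 3 applies to $V$, and to $2V$ with constant $2\beta$.

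When $V=V_0$, Lemma 1 yields

$$-6\,\mathbb E_\omega\ell_u(A\omega)=E_{I+V}\ell_u-\mathsf R_V\ell_u-6\,\mathsf R'_A\ell_u. \tag{8}$$

Each remainder has expected absolute supremum $O(\Lambda\sqrt n/N)$ over $\|u\|\le3\Lambda$. For the first, this is Lemma 3. For the second, apply Cauchy–Schwarz and sum the last bound of Lemma 1 over an orthonormal basis of $\mathcal F$.

*Part 4: eliminating the decision.* Let $M$ be any matrix with $(I+M)(I+M)^\top=I+V$, and put $x'=\rho(I+M)x$. Add the two subgradient inequalities at $\bar z-Lx'$ for the points on the left side below:

$$\varphi(\bar z+u-\rho Lx)+\varphi\big(\bar z-\rho L(I+2M)x\big)\ge2\varphi(\bar z-Lx')+\langle\pi(x'),u\rangle .$$

Let $\psi(x)=\mathbb E_\rho\varphi(\bar z-\rho Lx)$, which is convex and $2s$-Lipschitz. Note that $(I+2M)(I+2M)^\top=I+2V+2MM^\top$. Averaging over $\rho$ and $x=Z$ gives, for every $u$,

$$\begin{aligned}E_{I+V}\ell_u-r(u)&\le E_I\psi-2E_{I+V}\psi+E_{I+2V+2MM^\top}\psi\\&=\big[\mathsf R_{2V}\psi-2\mathsf R_V\psi\big]+\big[E_{I+2V+2MM^\top}\psi-E_{I+2V}\psi\big].\end{aligned} \tag{9}$$

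The right side does not involve $u$. Since $\operatorname{Var}\psi(Z)\le4s^2$, Lemma 3 bounds the expected absolute value of the first bracket by $K\Lambda\sqrt n/N$.

*Part 5: choosing $M$.* Let $H(\Gamma)\succeq0$ be the Hessian at the origin of the convolution $\psi*N(0,\Gamma)$, and let $H=H(I)$. Gaussian integration by parts gives

$$\operatorname{tr}H=\mathbb E\langle\nabla\psi(Z),Z\rangle\le s.$$

Work in an eigenbasis of the deterministic matrix $H$, with eigenvalues $h_1\ge\dots\ge h_n\ge h_{n+1}:=0$. Take $I+M$ to be the lower triangular Cholesky factor of $I+V$. Since $M_{ii}\ge\log(1+M_{ii})$,

$$|M|^2=\operatorname{tr}V-2\operatorname{tr}M\le\operatorname{tr}V-\log\det(I+V)\le|V|^2 .$$

By triangularity, the same calculation applies to each leading $k\times k$ block $V_{[k]}$. Lemma 3 then gives

$$\mathbb E\sum_{i\le k}(MM^\top)_{ii}\le\mathbb E|V_{[k]}|^2\le2\beta^2\min\{k^2,n\}\le2\beta^2k\sqrt n .$$

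Summation by parts yields

$$\mathbb E\langle H,MM^\top\rangle\le2\beta^2\sqrt n\sum_k k(h_k-h_{k+1})=2\beta^2\sqrt n\operatorname{tr}H\lesssim\Lambda\sqrt n/N. \tag{10}$$

By the heat equation, the second bracket in (9) equals $\int_0^1\langle H(\Gamma_\alpha),MM^\top\rangle\,d\alpha$, where $\Gamma_\alpha=I+2V+2\alpha MM^\top$. For a unit vector $v$, the function $g_v=\partial_v^2(\psi*N(0,I/4))$ takes values in $[0,4s]$, and $v^\top H(\Gamma)v=E_{\Gamma-I/4}\,g_v$. Because $|\Gamma_\alpha-I|\le4/\log N$, Lemma 2 with $\tau=1/N$ gives

$$H(\Gamma_\alpha)\preceq K\big(H+(\Lambda/N)I\big).$$

By (10), the second bracket also has expectation $O(\Lambda\sqrt n/N)$. Combining (7)–(9) completes the proof. $\square$

The proof uses only convexity, positive homogeneity and (2). Theorem 1 therefore holds for every cost function with these properties, whether or not it comes from a flow problem.

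**Theorem 2.** *Under Assumptions 1 and 2, for every $T\ge2$, DDNI satisfies*

$$R_T\lesssim\kappa^2\min\Big\{\sqrt{T\log n},\ \sqrt n\,(\log T+\log^2n)\Big\}.$$

**Proof.** Each of the periods $2,\dots,2k$ has expected cost at most $\sqrt2s$. Their total is $O(\Lambda\sqrt{T_0})$.

For Step 1, condition on the first $2k$ demands. Let $y'$ be a point of the ball $\|y-y^\circ\|\le B$ that is nearest to $y^*$. For losses in $[-1,1]$, the weights in Step 1 have regret at most $2\sqrt{T_0\log(\#\mathcal K)}$ against every fixed mixture [23, Theorem 2.2]. The subgradient inequality therefore gives

$$\sum_{2k<t\le T_0}\mathbb E[C(y_t)-C(y')]\lesssim\mathbb EB\,\sqrt{T_0\log n}.$$

By (3), $\mathbb EB=2\sqrt2\Lambda$, $\operatorname{Var}B\lesssim\Lambda^2/k$ and $\mathbb E\|y^\circ-\mu\|^2\lesssim\Lambda^2/k$. Since $\|z^*\|\le\Lambda$ by (4),

$$C(y')-C^*\le(\|y^\circ-\mu\|-\Lambda)^++(2\Lambda-B)^+ .$$

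The inequality $(x-a)^+\le x^2/(4a)$, for $a>0$, shows that the right side has expectation $O(\Lambda/k)$. Thus the first $T_0$ periods contribute $O(\kappa^2\sqrt{T_0\log n})$ to $R_T$.

By Theorem 1, the remaining periods contribute $O(\kappa^2\sum_{t_0\le t<T}\sqrt n/t)$. The first bound follows because $\sqrt n/t\le1/\sqrt t$ for $t\ge t_0$. The second follows because $\sqrt{t_0\log n}\lesssim\sqrt n\log^2n$. $\square$

## 6. A Matching Lower Bound

Fix $d\ge1$. Take two groups $\mathcal A$ and $\mathcal B$ of $d$ stores each, with overage and underage costs equal to 1. For each pair $(i,j)\in\mathcal A\times\mathcal B$, add a depot that has zero demand and is joined to $i$ and $j$. A depot has overage cost $\frac32$ and underage cost $\frac12$. Shipping costs $\frac12$ from a depot to a store and $\frac32$ in the other direction. The network has $d^2+2d$ locations and $\kappa=3$.

The store demands have known means. Their deviations from these means are

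$$X\sim N(0,\Gamma_\theta),\qquad\Gamma_\theta=\begin{pmatrix}I&\theta\\\theta^\top&I\end{pmatrix}.$$

Only the correlations $\theta\in\mathbb R^{d\times d}$ are unknown.

In the dual of (1), store prices lie in $[-1,1]$, and the price of depot $(i,j)$ lies in $[-\frac12,\frac12+\min\{\pi_i,\pi_j\}]$. Negative depot stock only adds cost, so we may assume that the depot stocks form a matrix $J\ge0$.

Rounding all store prices to $\pm1$ at a common uniform threshold preserves the expected dual objective. Thus it suffices to consider sign vectors $\sigma$, for which $\frac12+\min\{\sigma_i,\sigma_j\}=\frac12(\sigma_i+\sigma_j+\sigma_i\sigma_j)$. Let $v_i$ be the safety stock of store $i$ plus half the stock of its depots. The decision $z=(v,J)$ has cost

$$\max_{\sigma\in\{\pm1\}^{2d}}\Big[\sum_i\sigma_i(v_i-X_i)+\tfrac12\sigma_{\mathcal A}^\top J\sigma_{\mathcal B}\Big]=\sum_i|v_i-X_i|+Q(X)+g(X). \tag{11}$$

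Here $\sigma_i^\circ=\operatorname{sign}(v_i-X_i)$ and $Q=\frac12\sigma_{\mathcal A}^{\circ\top}J\sigma^\circ_{\mathcal B}$. The term $g$ is the gain of the best sign vector over $\sigma^\circ$, so $0\le g\le d|J|$.

Let $F_\theta(z)$ be the expectation of (11), and let $\Psi(\theta)=\min_zF_\theta(z)$. For every $\theta$, the decision $z=0$ has cost $F^\circ=2d\sqrt{2/\pi}$.

Put $\varepsilon=\gamma/\log(2d)$, $\lambda=\log(d/\varepsilon^2)$ and $\Theta=\{|\theta|\le2\varepsilon\}$, where $\gamma$ is a small universal constant. As $\gamma\to0$, the product $\varepsilon\lambda$ tends to zero uniformly in $d$. Call $z$ *admissible* if $F_\theta(z)\le F^\circ$ for some $\theta\in\Theta$.

The next two lemmas are proved in Appendix A. They hold for all sufficiently small $\gamma$, with constants independent of $\gamma$.

**Lemma 4.** *On $\Theta$, the function $\Psi$ is Lipschitz, $\Psi(\theta)\ge F^\circ-K|\theta|^2$, and $\Psi+K|\theta|^2$ is convex. For every admissible $z$ and every $\theta\in\Theta$,*

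$$F_\theta(z)\le F^\circ+K\varepsilon^2,\qquad\|\nabla_\theta^2F_\theta(z)\|_{\rm op}\le K\varepsilon\lambda .$$

**Lemma 5.** *Let $q_R$ be the probability density proportional to $(1-|\theta|^2/R^2)^+$. There is a universal $\gamma_1>0$ such that $\int\Psi q_\varepsilon\le F^\circ-\gamma_1\varepsilon^2$.*

Lemma 5 makes the clairvoyant cost concave in $\theta$ on average, whereas Lemma 4 makes the cost of each admissible decision nearly affine. The proof below converts this difference into regret.

**Theorem 3.** *For each $d\ge1$ there is a prior on $\theta$, independent of $t$, with the following property. On the network above, every possibly randomized order $y$ based on $t$ observations satisfies*

$$\mathbb E\,\frac{C(y)-C^*}{C^*}\gtrsim\frac{d}{t+d^2\log^2(2d)},$$

*where the expectation includes the prior.*

**Proof.** Put $m=d^2$ and $h(R)=\int\Psi q_R$. The function $h$ is Lipschitz, with $h(R)\ge F^\circ-KR^2$ and $h(\varepsilon)\le F^\circ-\gamma_1\varepsilon^2$. Hence there is an $R$ with $\varepsilon\lesssim R\le\varepsilon$ and

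$$h'(R)=R^{-1}\int\langle\nabla\Psi,\theta\rangle q_R\le-\gamma_1\varepsilon/2 .$$

Take the prior density $p\propto q_R^2$. Radial integration gives

$$\nabla p=-\frac{m+4}{R^2}\,\theta\,q_R,\qquad\int\frac{|\nabla p|^2}{p}=\frac{2m(m+4)}{R^2}.$$

In particular, $\int\langle\nabla\Psi,\nabla p\rangle\ge\gamma_1m/2$.

Let $\xi$ be the $\theta$-gradient of the logarithm of the joint density of $\theta$ and the store data. The Fisher information of one observation has trace $O(m)$, and the data score has mean zero given $\theta$. Therefore

$$\mathbb E|\xi|^2\lesssim tm+m^2/\varepsilon^2,\qquad\mathbb E\langle\nabla\Psi,\xi\rangle\ge\gamma_1m/2. \tag{12}$$

Let $z$ be the decision of the rule. Replacing an inadmissible decision by $0$ lowers its cost throughout $\Theta$, so we may assume that $z$ is admissible. Fix the data and any randomization, and put $r(\theta)=F_\theta(z)-\Psi(\theta)$.

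By Lemma 4, $0\le r\lesssim\varepsilon^2$ on $\Theta$, and $r-K|\theta|^2$ is concave there. At almost every $\theta$ with $|\theta|\le\varepsilon$, a step of length $\tau\le\varepsilon$ against the gradient gives

$$0\le r-\tau|\nabla r|+K\tau^2 .$$

Taking $\tau$ to be a small multiple of $\sqrt r$, or letting $\tau\to0$ if $r=0$, yields $|\nabla r|^2\lesssim r$.

Since $p$ vanishes on the boundary of its support, integration by parts in $\theta$ gives

$$|\mathbb E\langle\nabla_\theta F_\theta(z),\xi\rangle|=|\mathbb E\operatorname{tr}\nabla^2_\theta F_\theta(z)|\le Km\varepsilon\lambda .$$

Fix $\gamma$ so small that the right side is at most $\gamma_1m/4$. By (12),

$$\gamma_1m/4\le-\mathbb E\langle\nabla r,\xi\rangle\lesssim(\mathbb Er)^{1/2}\,(tm+m^2/\varepsilon^2)^{1/2}.$$

Thus $\mathbb Er\gtrsim m/(t+m/\varepsilon^2)$. Since $C^*=\Psi(\theta)\le2d$, the theorem follows. $\square$

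We combine the bounds in minimax form. For fixed $\kappa$, take the supremum over $n$-location networks, then the infimum over policies, and then the supremum over $(\mu,\Sigma)$. Let $\mathcal R(n,T)$ be the resulting value of $R_T$.

**Corollary 1.** *Fix $\kappa\ge3$ and let $n\ge3$. Under Assumptions 1 and 2, the following hold with constants depending only on $\kappa$.*

1. *For $t\ge t_0$, the minimax relative excess cost after $t$ observations is $\Theta(\sqrt n/t)$.*
2. *For $T\ge n^2$, we have $\sqrt n\log T\lesssim\mathcal R(n,T)\lesssim\sqrt n(\log T+\log^2n)$.*
3. *For all $T\ge2$, we have $\mathcal R(n,T)\gtrsim\min\{\sqrt n,\sqrt T/\log T\}$. Hence DDNI is minimax optimal up to logarithmic factors at every horizon.*

**Proof.** The upper bounds are Theorems 1 and 2. For the lower bounds, pad the network of Theorem 3 with locations that have no lanes and no demand. For the first two claims, take the largest $d$ with $d^2+2d\le n$. For the third, also require $d^2\log^2(2d)\le T$. The prior does not depend on $t$, so the bound of Theorem 3 can be summed over periods. $\square$

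## 7. Conclusions

For fully observed normal demand, unconstrained orders and a fixed asymmetry bound $\kappa\ge3$, the worst-case relative cost of learning an $n$-location network is of order $\sqrt n/t$ once $t\ge K_0n\log^3(2n)$. The plug-in rule attains this rate without the sensitivity assumption of [1]. Unknown correlations alone make the rate unavoidable.

Three questions remain. First, the cumulative bounds match up to constants when $\log T\ge2\log^2n$, but a logarithmic gap remains at shorter horizons. Second, our treatment of the unknown mean uses translation invariance and does not cover constraints on orders. Third, we do not know whether the rate $\sqrt n/t$ survives demand censoring.

## Appendix A

### Appendix A.1. Proof of Lemma 1

Write $f=\sum_j\langle a_j,\mathrm{He}_j\rangle/\sqrt{j!}$, where $\mathrm{He}_j$ is the Hermite tensor of order $j$ and $a_j$ is symmetric. Then $\sum_{j\ge1}|a_j|^2=\operatorname{Var}f(Z)$. By the Hermite generating function, the density of $N(0,I+V)$ relative to $N(0,I)$ has the $L^2$ expansion $\sum_k\langle V^{\otimes k},\mathrm{He}_{2k}\rangle/(2^kk!)$. The first claim therefore holds with

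$$f_k=\frac{\sqrt{(2k)!}}{2^kk!}\,a_{2k},$$

and the coefficient is at most 1.

Averaging $f(A\omega)$ over $\omega$ removes the odd components and turns the quadratic component into $\langle f_1,S-I\rangle$. For fixed $\omega,\omega'$, the vectors $A\omega$ and $A\omega'$ are standard Gaussian with cross-covariance $\langle\omega,\omega'\rangle I$. By (G4),

$$\mathbb E(\mathsf R'_Af)^2=\sum_{k\ge2}|a_{2k}|^2\,\mathbb E\langle\omega,\omega'\rangle^{2k}\le\frac{3\operatorname{Var}f(Z)}{N(N+2)}.\qquad\square$$

### Appendix A.2. Proof of Lemma 2

For a unit direction $U$, put $U'=\Gamma^{-1/2}U\Gamma^{-1/2}$, so that $|U'|\le2$. The $k$-th derivative equals $\mathbb E[g(\Gamma^{1/2}Z)q_k(Z)]$, where

$$q_1=\tfrac12(Z^\top U'Z-\operatorname{tr}U'),\qquad q_2=q_1^2-|U'Z|^2+\tfrac12|U'|^2 .$$

By (G2), $\|q_k\|_{L^p}\lesssim p^k$. Hölder's inequality with $p=\log(1/\tau)$ bounds the derivative by

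$$Kp^k(E_\Gamma g)^{1-1/p}\le eKp^k(E_\Gamma g+\tau).$$

The last claim follows because $\mathcal W$ is convex. $\square$

### Appendix A.3. Proof of Lemma 3

Let $\alpha_k$ be the supremum of $\mathbb E\langle a,V^{\otimes k}\rangle^2$ over unit symmetric tensors $a$, with $\alpha_0=1$. By (G1) and the chain rule,

$$\operatorname{Var}\langle a,V^{\otimes k}\rangle\le k^2\beta^2\alpha_{k-1}. \tag{A1}$$

Hence $\alpha_1\le2\beta^2$, which is the first claim. Let $V'$ be an independent copy of $V$. The second-moment operator of $V$ has rank at most $n$, so for $k\ge2$,

$$|\mathbb EV^{\otimes k}|^2=\mathbb E\langle V,V'\rangle^k\le4^{2-k}\,\mathbb E\langle V,V'\rangle^2\le4^{2-k}n\alpha_1^2\lesssim4^{-k}n\beta^4. \tag{A2}$$

Insert the trivial bound $\alpha_{k-1}\le4^{1-k}$ into (A1). Together with (A2) and $n\beta^2\le1$, this gives $\alpha_k\lesssim k^24^{-k}\beta^2$ for $k\ge1$. A second use of (A1) gives

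$$\operatorname{Var}\langle a,V^{\otimes k}\rangle\lesssim k^44^{-k}\beta^4\qquad(k\ge2).$$

Summing over $k$, we obtain $|\mathbb E\mathsf R_Vf|\lesssim\sqrt n\beta^2$ and $\operatorname{Var}\mathsf R_Vf\lesssim\beta^4$ whenever $\operatorname{Var}f(Z)\le1$.

Since $\mathsf R_V$ vanishes on constants, we may assume that the functions in $\mathcal F$ are centered. Cauchy–Schwarz in an orthonormal basis of $\mathcal F$ bounds $\mathbb E\sup_f|\mathsf R_Vf-\mathbb E\mathsf R_Vf|$ by $K\sqrt n\beta^2$. Adding the bound on the mean completes the proof. $\square$

### Appendix A.4. Proof of Lemma 4

*A lower bound on the cost.* Let $\theta,\theta'\in\Theta$, with $\theta'\ge0$ entrywise. Couple $X=\Gamma_\theta^{1/2}Z$ with $X'=\Gamma_{\theta'}^{1/2}Z$, and use $\sigma=-\operatorname{sign}X'$ in (11). Then

$$\mathbb E\,\sigma_i(v_i-X_i)=\sqrt{2/\pi}\,\big(1-\tfrac12\mathbb E(X_i-X_i')^2\big).$$

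For $(i,j)\in\mathcal A\times\mathcal B$, we have $\mathbb E\sigma_i\sigma_j=\frac2\pi\arcsin\theta'_{ij}$. The matrix square root is Lipschitz on $\mathcal W$ in the norm $|\cdot|$, with a universal constant. Hence

$$F_\theta(z)\ge F^\circ-K|\theta-\theta'|^2+\langle J,\theta'\rangle/\pi. \tag{A3}$$

Taking $\theta'=0$ gives the lower bound on $\Psi$.

*Decisions with low cost.* Suppose that $F_{\theta_1}(z)\le F^\circ+K_1\varepsilon^2$ for some $\theta_1\in\Theta$ and a universal $K_1$. If $J\ne0$, apply (A3) with $\theta'=\varepsilon J/|J|$. This gives $|J|\lesssim\varepsilon$, and in particular $|J|\le1$.

Let $\bar\sigma=\mathbb E\sigma^\circ$. The convex function $v_i\mapsto\mathbb E|v_i-X_i|$ has derivative $\bar\sigma_i$ and second derivative at most 1. Its value is therefore at least $\sqrt{2/\pi}+\bar\sigma_i^2/2$. By (G4), $|\operatorname{Cov}(\sigma_i^\circ,\sigma_j^\circ)|\le|(\theta_1)_{ij}|$ for $(i,j)\in\mathcal A\times\mathcal B$. Thus (11) gives

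$$F_{\theta_1}(z)\ge F^\circ+\tfrac14|\bar\sigma|^2-\varepsilon|J|+E_{\Gamma_{\theta_1}}g .$$

Consequently, $|\bar\sigma|^2+E_{\Gamma_{\theta_1}}g\lesssim\varepsilon^2$. Under $N(0,I)$ the signs are independent, so $\operatorname{Var}Q\le|J|^2(1+|\bar\sigma|^2)\lesssim\varepsilon^2$.

Consider the ball $|\Gamma-I|\le10\varepsilon$. Differentiating the series in Lemma 1 shows that the first two derivatives of $E_\Gamma Q$ are $O(\varepsilon)$ there. Apply Lemma 2 to $g/d$ with $\tau=\varepsilon^2/d$. Since $\varepsilon\lambda\le1$, it gives $E_\Gamma g\lesssim\varepsilon^2$ throughout the ball, with first and second derivatives $O(\varepsilon^2\lambda)$ and $O(\varepsilon^2\lambda^2)$. Hence $G(\Gamma)=E_\Gamma(Q+g)$ satisfies

$$|\nabla G|\lesssim\varepsilon,\qquad\|\nabla^2G\|_{\rm op}\lesssim\varepsilon\lambda. \tag{A4}$$

The difference $F_\theta(z)-G(\Gamma_\theta)$ does not depend on $\theta$. Taking $K_1=0$, we obtain both claims about admissible decisions. It also follows that $\Psi$, a minimum over admissible decisions, is Lipschitz. By convexity, the midpoint of two admissible decisions has cost at most $F^\circ+K\varepsilon^2$, so (A4) holds for it too.

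*Convexity of $\Psi+K|\theta|^2$.* Let $\theta\pm h\in\Theta$, with optimal decisions $z_\pm$. Put $W_\pm=\Gamma_{\theta\pm h}^{1/2}$ and $\Delta=(W_+-W_-)/2$. The vector $\frac12(W_++W_-)Z$ has covariance $\Gamma_\theta-\Delta^2$.

The cost (11) is jointly convex in $(z,X)$. Under this covariance, the decision $(z_++z_-)/2$ therefore has expected cost at most $\frac12[\Psi(\theta+h)+\Psi(\theta-h)]$.

Now restore the covariance to $\Gamma_\theta$. Each term $\mathbb E|v_i-X_i|$ changes by $O((\Delta^2)_{ii})$, and $G$ changes by $O(|\Delta^2|)$ by (A4). The total change is $O(\operatorname{tr}\Delta^2)=O(|h|^2)$. Thus

$$2\Psi(\theta)\le\Psi(\theta+h)+\Psi(\theta-h)+K|h|^2 .$$

Together with continuity, this proves the claim. $\square$

### Appendix A.5. Proof of Lemma 5

For $|\theta|\le\varepsilon\le\frac12$, choose $v=0$ and $J_{ij}=\zeta\mathbf 1\{\theta_{ij}<0\}$, where $\zeta=\eta\varepsilon/d$ and $\eta\le\frac1{10}$. Then

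$$\mathbb EQ=\frac1\pi\sum_{i,j}J_{ij}\arcsin\theta_{ij}\le-\frac\zeta\pi\sum_{i,j}(-\theta_{ij})^+ .$$

The density $q_\varepsilon$ is rotation invariant, and $\int|\theta|q_\varepsilon\ge\varepsilon/5$. The average of the last sum is therefore $\gtrsim d\varepsilon$. Hence the average of $\mathbb EQ$ is at most $-\eta\varepsilon^2/K$.

It remains to show that $\mathbb Eg\lesssim\eta^2\varepsilon^2$. Put $Y_{\mathcal A}=J\sigma^\circ_{\mathcal B}$ and $Y_{\mathcal B}=J^\top\sigma^\circ_{\mathcal A}$. Flip the signs on a set $\mathcal S$ that has $k$ stores in $\mathcal A$ and $l$ stores in $\mathcal B$. The objective in (11) increases by at most

$$\sum_{i\in\mathcal S}(|Y_i|-2|X_i|)+2\zeta kl\le\sum_i(|Y_i|-|X_i|)^++\Big[\zeta k^2+\zeta l^2-\sum_{i\in\mathcal S}|X_i|\Big]. \tag{A5}$$

Given the demands of the other group, $X_i$ has density at most 1. The signs within each group are independent and symmetric. Therefore $\mathbb E(|Y_i|-|X_i|)^+\le\mathbb EY_i^2\le d\zeta^2$, and the first sum on the right of (A5) has expectation at most $2\eta^2\varepsilon^2$.

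For the bracket, consider one group, and let $X_{(1)}\le\dots\le X_{(d)}$ be its ordered absolute deviations. Its contribution is at most $\sum_j2\zeta j\,\mathbf 1\{X_{(j)}\le2\zeta j\}$. By independence within the group,

$$\mathbb P(X_{(j)}\le2\zeta j)\le\binom dj(2\zeta j)^j\le(2e\eta\varepsilon)^j .$$

The expected contribution is thus $O(\zeta\eta\varepsilon)=O(\eta^2\varepsilon^2)$. We conclude that

$$\int\Psi q_\varepsilon\le F^\circ-\eta\varepsilon^2/K+K\eta^2\varepsilon^2 .$$

A sufficiently small universal $\eta$ proves the lemma. $\square$
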